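\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\SO}{\ensuremath{\mathcal{SO}}}
\newcommand{\SA}{|\cS||\cA|}
\newcommand{\tmix}{t^*_{mix}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{1}}
\newcommand{\spn}{\mathrm{sp}}

\title{Thresholding the Bellman Residual: A Short Proof of the Sample Complexity
and Sublinear Run Time for Ergodic Markov Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an average-reward Markov decision process (MDP) with states $\cS$ and
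actions $\cA$ that is accessible only through sampled transitions. Wang (2017)
proved that a model-free algorithm can find an $\epsilon$-optimal policy with
probability $1-\delta$ using
$\tO\big((\tau\tmix)^2\SA\epsilon^{-2}\log\frac1\delta\big)$ samples and
arithmetic operations. Here $\tmix$ bounds the mixing times, and $\tau$ measures
how far the stationary distributions are from uniform. We give a short proof of
this theorem, with the smaller bound
$$\cO\left(\frac{(\tmix)^2\SA}{\epsilon^2}\log\frac{2\SA}{\delta}\right).$$
Our algorithm guesses the optimal reward and repeatedly lowers, by a fixed
amount, the value of each state whose Bellman residual is below the guess.
Its analysis consists of one application of the Azuma--Hoeffding inequality,
one coordinatewise comparison, and an interval search over the guess.
\end{abstract}

\noindent{\bf Keywords:} Markov decision process, average reward, sample
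complexity, run-time complexity, Bellman residual, mixing time

\section{Introduction}

Consider a planner who controls a finite Markov chain and wants a large reward
per step, but does not know the transition law. The problem is specified by a
tuple $\cM=(\cS,\cA,\mathcal P,\br)$. Taking action $a\in\cA$ in state $i\in\cS$
leads to state $j$ with probability $p_{ij}(a)$ and earns $r_{ij}(a)\in[0,1]$.
A stationary policy $\pi$ assigns to each state $i$ a distribution $\pi_i$ over
actions. Its average reward is
$$\bar v^\pi=\lim_{T\to\infty}\mathbf{E}^\pi
\left[\frac1T\sum_{t=1}^T r_{i_ti_{t+1}}(a_t)\right],$$
which in our setting does not depend on the initial state. We write
$\bar v^*=\sup_\pi\bar v^\pi$ and call $\pi$ {\it $\epsilon$-optimal} if
$\bar v^\pi\ge\bar v^*-\epsilon$. The planner has a sampling oracle (\SO).
Queried at $(i,a)$, it draws $j$ with probability $p_{ij}(a)$, using fresh
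randomness, and reports $j$ and $r_{ij}(a)$.

The main theorem of Wang \cite[Theorem 3]{wang} concerns processes in which
every policy mixes within $\tmix$ steps and has a stationary distribution within
a factor $\sqrt\tau$ of uniform. It asserts that there is an algorithm which
finds an $\epsilon$-optimal policy with probability $1-\delta$ from
\begin{equation}\label{eq-wang}
\tO\left(\frac{(\tau\cdot\tmix)^2\SA}{\epsilon^2}\log\frac1\delta\right)
\end{equation}
queries.\footnote{We quote the bound in the form given in the introduction of
\cite{wang}. The notation $\cO$ hides absolute constants, and $\tO$ also hides
logarithmic factors.} The algorithm takes $\tmix$ and $\tau$ as inputs and stores
$\cO(\SA)$ numbers. Its run time also obeys \eqref{eq-wang}
\cite[Theorem 4]{wang}.

In this paper we prove all of these guarantees by an elementary argument. The
parameter $\tau$ disappears, and the output policy is deterministic. We obtain
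the theorem with a different algorithm, and make no claim about the primal-dual
iterates through which it was first proved.

The idea is to test a guess $g$ for $\bar v^*$. Start from the value vector $0$.
In each round, lower by $\eta$ the value of every state whose Bellman residual is
below $g$. If $g$ is a little less than $\bar v^*$, the values never fall below
the difference-of-value vector of a good policy, whose entries can be placed in
$[-2\tmix,0]$. So within $K=\cO(\tmix/\eta)$ rounds every residual reaches $g$,
and afterwards it stays at least $g-\eta$. The greedy policy then earns nearly
$g$. Each round changes the values by at most $\eta$, so $n$ fresh samples per
round track a residual with total error about $\eta\sqrt{K/n}$. It suffices to
take $n\approx K$, which is about $K^2$ samples per state-action pair.

\paragraph{Outline} Section 2 compares the known proofs and credits the ideas we
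use. Section 3 gives the assumption and bounds the difference-of-value vectors.
Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 concludes.

\paragraph{Notations} Vectors are columns and are compared coordinatewise.
We write $\be$ for the all-ones vector, $\be_B$ for the indicator of
$B\subseteq\cS$, and $\spn(\bx)=\max_ix_i-\min_ix_i$. The expected reward of a
pair is $r_{i,a}=\sum_jp_{ij}(a)r_{ij}(a)$. A policy $\pi$ has reward vector
$r^\pi_i=\sum_a\pi_i(a)r_{i,a}$ and transition matrix
$P^\pi_{ij}=\sum_a\pi_i(a)p_{ij}(a)$. Logarithms are natural.

\section{Related Literature}

Three lines of work lead to \eqref{eq-wang} or to better bounds; see Table 1.

The first is primal-dual. Wang \cite{wang} bounds the expected duality gap of a
stochastic mirror descent, converts the gap into a guarantee for a policy, and
boosts the success probability by repetition and policy evaluation. Jin and
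Sidford \cite{js} removed $\tau$ by a sharper analysis of the same kind. Neu and
Okolo \cite{no} gave a regularized variant that needs no prior bound on the
values, again with a guarantee in expectation.

The second is the anchored value iteration of Lee, Bravo and Cominetti
\cite{lbc}. Their Theorem 3.2 is the most direct earlier route that we know, and
the closest to ours. It combines recursive sampling with a convergence rate for
Halpern's iteration under errors. The batch sizes depend on the spans of the
random increments of the iterates, so the decay of these increments must also be
established in order to count the samples. In our iteration each increment is
$-\eta$ times an indicator vector, by definition. Hence all batches of a test
have one fixed size, the sampling error is bounded with no reference to
convergence, and a one-step comparison replaces the rate analysis.

The third line attains linear dependence on the mixing time, and more generally
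on the span of the optimal difference-of-value vector. Zurek and Chen
\cite{zc1,zc2} solve an empirical discounted MDP and control its error by variance
estimates. Model-free methods with this rate have recently been found by Zurek and
Chen \cite{zc3} for small $\epsilon$, and by Chen, Lu and Zhang \cite{clz} in
general. These rates are better than ours. Also, the algorithms of
\cite{lbc,zc3,clz} can run without knowing $\tmix$, while ours takes it as an
input, as in \cite{wang}. Our contribution is the simplicity of the proof.

\begin{table}[htbp]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|p{6.2cm}|c|}
\hline
Method & Samples per Pair & Main Steps of the Proof & Reference\\ \hline
Primal-dual $\pi$ learning & $\tau^2t^2/\epsilon^2$ &
Duality, entropic and Euclidean potentials, boosting & \cite{wang}\\ \hline
Mirror descent & $t^2/\epsilon^2$ &
Duality, local-norm regret bounds, rounding to a policy, boosting & \cite{js}\\ \hline
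Anchored iteration & $t^2/\epsilon^2$ &
Concentration with adaptive batches, inexact Halpern rate, decay of increments &
\cite{lbc}\\ \hline
Empirical model & $t/\epsilon^2$ &
Discounted reduction, leave-one-out argument, variance bounds & \cite{zc2}\\ \hline
Reward shaping & $t/\epsilon^2+t^2/\epsilon$ &
Refined analysis of \cite{lbc}, Bellman sharpness & \cite{zc3}\\ \hline
Dyadic value iteration & $t/\epsilon^2$ &
Discounted reduction, multiscale estimates, variance bounds & \cite{clz}\\ \hline
Residual thresholding & $t^2/\epsilon^2$ &
Azuma--Hoeffding, comparison, interval search & This paper\\ \hline
\end{tabular}
\caption{Proofs of sample bounds for mixing MDP. Here $t=\tmix$, and logarithmic
factors are omitted.}
\end{table}

The ingredients of our method have earlier sources. Shifting the values of all
states on one side of a threshold is the {\it pumping} step of Boros, Elbassioni,
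Gurvich and Makino \cite{begm1,begm2}, who use it for explicitly given stochastic
games. The persistence argument that ends the proof of our Lemma \ref{lemma-test}
is essentially \cite[Lemma 1]{begm2}, and they too shrink an interval by the
factor $3/4$ per phase. Capping the change in the values, and estimating its effect
from fresh samples, is the idea of Jin, Karmarkar, Sidford and Wang \cite{jksw} for
discounted MDP. The recursive estimator goes back to \cite{sarah}. Comparing a
monotone iteration with a feasible solution is familiar from energy games
\cite{brim}, and related iteration bounds for stochastic mean-payoff games appear
in \cite{agks}. What we add is the observation that pumping at a fixed threshold
has capped steps automatically, tolerates errors as large as its step, and needs
only $\cO(\tmix/\eta)$ rounds. To our knowledge it has not been used before to
bound sample complexity.

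\section{Ergodic MDP and the Difference-of-Value Vector}

We keep only the second of the two assumptions in \cite{wang}.

\begin{assumption}[Fast Mixing]\label{assumption-mix}
For each stationary policy $\pi$, there are a stationary distribution $\nu^\pi$
of $P^\pi$ and an integer $1\le m\le\tmix$ such that
$\|(P^\pi)^m(i,\cdot)-\nu^\pi\|_{TV}\le\frac14$ for all $i\in\cS$.
\end{assumption}

It is in force throughout, and it enters only through the following standard
fact.

\begin{lemma}\label{lemma-h}
Every stationary policy $\pi$ has $\bar v^\pi=(\nu^\pi)^\top\br^\pi$, and there
is a vector $\bh^\pi\in[-2\tmix,0]^{\cS}$ with
$$\br^\pi+P^\pi\bh^\pi=\bar v^\pi\be+\bh^\pi.$$
\end{lemma}

\begin{proof}
Drop the superscript $\pi$. For every $\bx$ we have $\spn(P\bx)\le\spn(\bx)$.
Any two rows of $P^m$ are within total variation distance $\frac12$, so also
$\spn(P^m\bx)\le\frac12\spn(\bx)$. Hence $\spn(P^k\br)\le2^{-\lfloor k/m\rfloor}$.
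Since $\nu^\top P^k\br=\nu^\top\br$, every entry of $P^k\br$ is within
$2^{-\lfloor k/m\rfloor}$ of $\nu^\top\br$. It follows that $\bar v=\nu^\top\br$,
and that the series $\bh=\sum_{k\ge0}(P^k\br-\bar v\be)$ converges with
$\spn(\bh)\le2m$. Shifting the index gives $P\bh=\bh-(\br-\bar v\be)$.
Finally, subtract $(\max_ih_i)\be$ from $\bh$.
\end{proof}

\section{Residual Thresholding}

\subsection{Bellman Residuals}

For a value vector $\bh\in\mathbb R^{\cS}$, the residual of the pair $(i,a)$ is
$$R_{i,a}(\bh)=r_{i,a}+\sum_{j\in\cS}p_{ij}(a)h_j-h_i.$$
Lowering the values on a set $B$ by $\eta$ has the effect
\begin{equation}\label{eq-shift}
R_{i,a}(\bh-\eta\be_B)=R_{i,a}(\bh)+\eta\Big(\be_B(i)-\sum_{j\in B}p_{ij}(a)\Big).
\end{equation}
The only unknown in this change is the probability of landing in $B$, which we
can estimate by counting.

\subsection{The Algorithm}

Algorithm \ref{alg-test} tests a guess $g$. It keeps a table $W^t$ of estimates
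of the residuals $R(\bh^t)$ and updates it by the empirical version of
\eqref{eq-shift}. Algorithm \ref{alg-search} uses the test to narrow an interval
$[\ell,\ell+w]$ that contains both $\bar v^*$ and the reward of its current policy.

\begin{algorithm}[ht]
\caption{$\textsc{Test}(g,\eta,\delta)$, for $g\in\mathbb R$ and
$\eta,\delta\in(0,1)$}\label{alg-test}
\begin{algorithmic}[1]
\State $K\gets\lceil3\tmix/\eta\rceil$,\quad
$n\gets\lceil4K\log(2\SA/\delta)\rceil$,\quad $\bh^0\gets0$
\State For each $(i,a)$, let $W^0_{i,a}$ be the mean reward of $Kn$ queries at $(i,a)$
\For{$t=0,\ldots,K-1$}
\State $B^t\gets\{i\in\cS\mid\max_aW^t_{i,a}<g\}$,\quad
$\bh^{t+1}\gets\bh^t-\eta\be_{B^t}$
\For{each $(i,a)$}
\State Make $n$ new queries at $(i,a)$, and let $f$ be the fraction that land in $B^t$
\State $W^{t+1}_{i,a}\gets W^t_{i,a}+\eta\,(\be_{B^t}(i)-f)$\label{step-update}
\EndFor
\EndFor
\State If $\max_aW^K_{i,a}<g-\eta$ for some $i$, {\bf reject}
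\State Otherwise {\bf return} a deterministic policy $\hat\pi$ with
$\hat\pi(i)\in\operatorname{argmax}_aW^K_{i,a}$ for all $i$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Residual Thresholding, for precision $\epsilon>0$ and failure
probability $\delta\in(0,1)$}\label{alg-search}
\begin{algorithmic}[1]
\State $\ell\gets0$,\quad $w\gets1$,\quad $\hat\pi\gets$ any deterministic policy
\While{$w>\epsilon$}
\State Run $\textsc{Test}\big(\ell+\frac w2,\ \frac w8,\ \frac{\delta\epsilon}{4w}\big)$
\State If it returns a policy, store that policy as $\hat\pi$ and set
$\ell\gets\ell+\frac w4$
\State $w\gets\frac34w$
\EndWhile
\State {\bf return} $\hat\pi$
\end{algorithmic}
\end{algorithm}

\subsection{Implementation}\label{sec-implementation}

Algorithm \ref{alg-test} makes exactly
\begin{equation}\label{eq-cost}
2Kn\SA=\cO\left(\frac{(\tmix)^2\SA}{\eta^2}\log\frac{2\SA}\delta\right)
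\end{equation}
queries. Each answer updates one running sum, after at most one lookup in
$\be_{B^t}$, and is then discarded. The remaining work is $\cO(\SA)$ per round.
So both algorithms use $\cO(1)$ arithmetic operations per query. They are
model-free and store $\cO(\SA)$ numbers, since only the current iterates are kept.

\section{Sample Complexity and Run Time Analysis}

\subsection{Accuracy of the Estimated Residuals}

The one outside result we use is the Azuma--Hoeffding inequality in its maximal
form \cite[Theorem 2 and the end of Section 2]{hoeffding}: if $X_1,\ldots,X_N$
are martingale differences with $|X_k|\le c$, then for $x>0$,
$$\mathbf P\Big(\max_{k\le N}|X_1+\cdots+X_k|\ge x\Big)
\le2\exp\Big(-\frac{x^2}{2Nc^2}\Big).$$

\begin{lemma}\label{lemma-track}
With probability at least $1-\delta$, Algorithm \ref{alg-test} satisfies
\begin{equation}\label{eq-track}
|W^t_{i,a}-R_{i,a}(\bh^t)|\le\eta\qquad
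\text{for all } i\in\cS,\ a\in\cA,\ 0\le t\le K.
\end{equation}
\end{lemma}

\begin{proof}
Fix $(i,a)$. By \eqref{eq-shift} and Step \ref{step-update}, the error
$W^t_{i,a}-R_{i,a}(\bh^t)$ is a sum with one term for each query made so far at
$(i,a)$. A query with answer $j$ contributes
$$\frac{r_{ij}(a)-r_{i,a}}{Kn}\quad\text{in the initialization},\qquad
\frac\eta n\Big(\sum_{j'\in B^s}p_{ij'}(a)-\be_{B^s}(j)\Big)\quad\text{in round }s.$$
The set $B^s$ is determined before round $s$ draws its samples. So each term has
mean zero given all earlier answers of the \SO. There are $2Kn$ terms in all, and
each has absolute value at most $\eta/n$, because $K\eta\ge1$. The probability that
some partial sum reaches $\eta$ in absolute value is therefore at most
$2e^{-n/(4K)}\le\delta/(\SA)$. Take a union bound over $(i,a)$.
\end{proof}

\subsection{Correctness of the Threshold Test}

The next lemma is deterministic, and it is the core of the proof.

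\begin{lemma}\label{lemma-test}
Suppose that \eqref{eq-track} holds.
\begin{enumerate}
\item[(a)] If Algorithm \ref{alg-test} returns $\hat\pi$, then
$\bar v^{\hat\pi}\ge g-2\eta$.
\item[(b)] If Algorithm \ref{alg-test} rejects, then $\bar v^*\le g+2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $W^K_{i,\hat\pi(i)}\ge g-\eta$ for all $i$, so \eqref{eq-track} gives
$\br^{\hat\pi}+P^{\hat\pi}\bh^K-\bh^K\ge(g-2\eta)\be$. Multiply on the left by
$(\nu^{\hat\pi})^\top$. The terms in $\bh^K$ cancel, leaving
$\bar v^{\hat\pi}\ge g-2\eta$.

(b) Suppose that some policy $\pi$ has $\bar v^\pi>g+2\eta$. We show that the test
does not reject.

We claim that $\bh^t\ge\bh^\pi$ for all $t\le K$, where $\bh^\pi$ is given by
Lemma \ref{lemma-h}. This holds for $t=0$. Assume it for some $t<K$. Only the
states $i\in B^t$ are lowered, and for such a state \eqref{eq-track} gives
$R_{i,a}(\bh^t)<g+\eta$ for every $a$. Averaging over $a\sim\pi_i$, we get
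$$g+\eta>(\br^\pi+P^\pi\bh^t)_i-h^t_i\ \ge\ (\br^\pi+P^\pi\bh^\pi)_i-h^t_i
=\bar v^\pi+h^\pi_i-h^t_i.$$
Since $\bar v^\pi>g+2\eta$, this yields $h^{t+1}_i=h^t_i-\eta>h^\pi_i$, and the
claim follows.

Now fix any state $i$. As $h^K_i\ge h^\pi_i\ge-2\tmix>-K\eta$, there is a round
$t<K$ in which $i$ is not lowered, that is, in which $\max_aW^t_{i,a}\ge g$.
From then on the inequality $\max_aW_{i,a}\ge g-\eta$ persists, by
Step \ref{step-update}. Indeed, in a round that lowers $i$, none of the entries
$W_{i,a}$ decreases. In any other round, their maximum starts at $g$ or above and
decreases by at most $\eta$. Thus $\max_aW^K_{i,a}\ge g-\eta$ for every $i$, and the
test returns a policy.
\end{proof}

\subsection{Sample Complexity for Achieving $\epsilon$-Optimal Policies}

It remains to add up the errors and costs of the tests.

\begin{theorem}[\bf Overall Sample Complexity]\label{thm-main}
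Let $\cM$ satisfy Assumption \ref{assumption-mix}, and let $\epsilon>0$ and
$\delta\in(0,1)$. Algorithm \ref{alg-search} makes
\begin{equation}\label{eq-main}
\cO\left(\frac{(\tmix)^2\SA}{\epsilon^2}\log\frac{2\SA}\delta\right)
\end{equation}
queries to the \SO. With probability at least $1-\delta$, its output satisfies
$\bar v^{\hat\pi}\ge\bar v^*-\epsilon$.
\end{theorem}

\begin{proof}
If $\epsilon\ge1$, no query is made and every policy is $\epsilon$-optimal.
Let $\epsilon<1$. The sequence of widths $w$ is deterministic. Number the tests
$k=0,1,\ldots$ backwards from the last one. The width $w_k$ at test $k$ then
satisfies $(4/3)^k\epsilon<w_k\le(4/3)^{k+1}\epsilon$.

Apply Lemma \ref{lemma-track} to each test, conditionally on the tests before it.
The probability that \eqref{eq-track} fails in some test is at most
$\sum_k\frac{\delta\epsilon}{4w_k}\le\frac\delta4\sum_{k\ge0}(3/4)^k=\delta$.
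Suppose that it never fails. Then the loop preserves the inequalities
$$\ell\le\bar v^{\hat\pi}\le\bar v^*\le\ell+w,$$
which hold at the start. To see this, apply Lemma \ref{lemma-test} with
$g=\ell+w/2$ and $2\eta=w/4$. A returned policy earns at least $\ell+w/4$, and
the algorithm then removes the bottom quarter of the interval. A rejection
implies $\bar v^*\le\ell+3w/4$, and the algorithm then removes the top quarter.
At the end $w\le\epsilon$, so $\hat\pi$ is $\epsilon$-optimal.

Finally, $\log(4w_k/\epsilon)\le k+2$. By \eqref{eq-cost}, the total number of
queries is at most a constant times
$$\frac{(\tmix)^2\SA}{\epsilon^2}\sum_{k\ge0}\Big(\frac9{16}\Big)^k
\Big(\log\frac{2\SA}\delta+k+2\Big),$$
which is \eqref{eq-main}.
\end{proof}

Since $\tau\ge1$, the bound \eqref{eq-main} implies \eqref{eq-wang}. This proves
\cite[Theorem 3]{wang}. The computational statement \cite[Theorem 4]{wang}
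follows at once.

\begin{theorem}[\bf Sublinear Run Time]
In the setting of Theorem \ref{thm-main} with $\epsilon<1$, suppose that a
transition can be sampled in $\tO(1)$ time. Then Algorithm \ref{alg-search} runs
in time $\tO\big((\tmix)^2\SA\epsilon^{-2}\log\frac2\delta\big)$ and stores
$\cO(\SA)$ numbers besides the input.
\end{theorem}

\begin{proof}
Combine \eqref{eq-main} with the operation and storage counts of
Section \ref{sec-implementation}.
\end{proof}

An explicit model has $|\cS|^2|\cA|$ transition probabilities. Up to logarithmic
factors, the run time is smaller than this when $\epsilon\gg\tmix/\sqrt{|\cS|}$.

\section{Summary}

We have proved the sample, time and space bounds of Wang's theorem, without its
assumption on the range of the stationary distributions. The simplification comes
from moving the values in steps of one fixed size. This makes the sampling error
a martingale with small increments, and it turns convergence into a count of how
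often a state can be lowered. We do not know whether an equally short argument
can give the linear dependence on $\tmix$ obtained in \cite{zc2,clz}.

\end{document}
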